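# Information at finite timescale separation: optimal exponents for periodic Langevin networks with bounded forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the layers of a stochastic network evolve on infinitely separated timescales, their joint distribution factorizes and many pairs of layers share no information. Here, we determine how much they can share when the separation is finite. We consider stationary Langevin dynamics on an arbitrary directed graph, with periodic boundary conditions, additive noise, and smooth forces of bounded amplitude but unrestricted gradient. We prove that the largest mutual information between two layers equals an explicit weight of pairs of walks on the graph, up to a squared logarithm and constants independent of the timescales. The lower bound is attained by pairwise sinusoidal couplings with wavelengths tuned to the timescales. On a chain of fast-to-slow interactions, they halve the decay exponent of the linear chain. In the same class, we prove the factorization with a relative entropy error of the order of the timescale ratio, which is optimal. This requires letting the slower layers diffuse, since freezing them can leave an error of order one. Finally, we show that the restriction on the noise cannot be dropped. In a two-layer contact process, information decays no faster than a power whose exponent can be arbitrarily small.

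## I. Introduction

Signaling pathways, neural populations, and ecosystems couple processes whose relaxation times differ by orders of magnitude. Timescale separation is the standard way to make such systems tractable [1], and it also reveals which of their parts are statistically dependent. Nicoletti and Busiello developed this idea for jump processes [2], Gaussian processes [3], and general Langevin equations [4]. At leading order, they found a factorization of the joint distribution that is fixed by the interaction graph and the ordering of the timescales. It determines the zeros of the Mutual Information Matrix for Multiscale Observables (MIMMO), whatever the dynamics. In particular, direct (fast-to-slow) interactions alone produce no information, whereas feedback (slow-to-fast) interactions do. Real separations are finite, however, so one would like to know how small these zeros are guaranteed to be when the dynamics is unknown.

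Existing results do not settle this question. For two timescales, averaging rates are known for the slow process [5] and for the stationary joint law [6], but they depend on the regularity of the coefficients in the slow variable. Relative entropy estimates appear in [7,8], and singular drifts have been treated when the fast variable is deterministic [9]. On graphs, linear stationary covariances are sums over *treks*, i.e., pairs of walks with a common source [10,11], and variables joined by no trek are independent even under nonlinear dynamics [12]. Information rates between trajectories have recently been analyzed for multiscale Gaussian networks [13].

In this manuscript, we find the optimal exponent of every MIMMO entry for periodic systems with additive noise and bounded forces (Theorem 2). The graph may contain loops, and the forces need not be weak. The mechanism is that a slow variable, observed on short distances, is a fast one, and nonlinear couplings can use it as a fast relay. The same mechanism dictates how the factorization of [4] must be modified to hold uniformly (Theorem 1). It also makes the convergence arbitrarily slow in the contact process, one of the models tested in [4] (Theorem 3).

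## II. Multiscale Langevin dynamics with bounded forces

### A. General formalism

Consider $N\ge2$ layers $x_\mu\in\mathbb T^{M_\mu}$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, with timescales $\tau_1\le\dots\le\tau_N$. They obey
$$\tau_\mu\dot x_\mu=f_\mu(x)+\sqrt{2\tau_\mu}\,\xi_\mu , \tag{1}$$
with independent white noises $\xi_\mu$. We set $\epsilon=\max_\mu\tau_\mu/\tau_{\mu+1}$.

Fix a directed graph $\mathcal G$ on the layers and $B>0$. We denote by $\mathcal F(\mathcal G,B)$ the class of smooth forces such that $|f_\mu|\le B$ and $f_\mu$ depends only on $x_\mu$ and on the layers $\alpha$ with $\alpha\to\mu$. The backward operator and its semigroup are
$$L=\sum_\mu\tau_\mu^{-1}(\Delta_\mu+f_\mu\cdot\nabla_\mu),\qquad P_t=e^{tL}.$$
Densities refer to the uniform probability measure. We write $p$ for the stationary density, $\langle\cdot\rangle$ for stationary averages, and $D$ for relative entropy. The MIMMO has entries $I_{\mu\nu}=D(p_{\mu\nu}\|p_\mu p_\nu)$.

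The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $N$, the $M_\mu$, and $B$. They never depend on the timescales or on derivatives of the forces.

### B. Density bounds for arbitrary timescales

Let $\Pi_r$ be the Poisson kernel $r/(r^2+|z|^2)^{(M+1)/2}$, periodized and normalized on $\mathbb T^M$, and let $g_t$ be the heat kernel. We will use the elementary properties
$$\Pi_r*\Pi_{r'}=\Pi_{r+r'},\qquad \Pi_r\asymp\Pi_{r'}\ \ (r\le r'\le2r),\qquad \Pi_r\asymp1\ \ (r\ge\tfrac12),\qquad g_{Ct}+\sqrt t\,|\nabla g_t|\lesssim\Pi_{\sqrt t}. \tag{2}$$

**Lemma 1.** *For forces bounded by $B$, possibly depending continuously on time, the transition density over a time $t$ is at most $C\prod_\mu\Pi_{\sqrt{t/\tau_\mu}}(x_\mu-y_\mu)$. It is at least $c$ if $t\ge\tau_N/3$.*

*Proof.* We compare with extremal drifts, in the spirit of [14]. Given smooth $\psi_\mu\ge0$ on $\mathbb T^{M_\mu}$, let $\chi^\pm_\mu\ge0$ solve $\partial_t\chi=\Delta\chi\pm B|\nabla\chi|$ with initial value $\psi_\mu$. Since $|f_\mu\cdot\nabla\chi|\le B|\nabla\chi|$, the products $\prod_\mu\chi_\mu^\pm(t/\tau_\mu,x_\mu)$ are a supersolution and a subsolution of $\partial_tu=Lu$. They therefore enclose the solution with initial value $\prod_\mu\psi_\mu$.

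Each $\chi_\mu^\pm$ solves a heat equation with a measurable drift bounded by $B$. By Aronson's theorem [15], the fundamental solution of such an equation lies between $cg_{ct}$ and $Cg_{Ct}$ for $t\le1$. With the maximum principle for later times, this gives $\chi^+_\mu(t)\lesssim\Pi_{\sqrt t}*\psi_\mu$ for all $t$, and $\chi_\mu^-(t)\gtrsim\int\psi_\mu$ for $t\ge1/3$. Now let each $\psi_\mu$ tend to a point mass. ∎

It follows that
$$c\le p\le C. \tag{3}$$
By Doeblin's argument, the evolution also contracts the oscillation $\sup u-\inf u$ by a factor $Ce^{-ct/\tau_N}$.

### C. Two timescales

We start with two scalar layers and a direct interaction, $f_1=0$ and $f_2=-B\sin(kx_2)\cos x_1$, with $k$ a positive integer. Stationarity of $\cos x_1\cos kx_2$ gives
$$\langle\cos x_1\cos kx_2\rangle=\frac{B\epsilon k}{1+\epsilon k^2}\,\langle\cos^2x_1\sin^2kx_2\rangle .$$
The last average is of order one by (3), and $\langle\cos x_1\rangle=0$. The covariance is thus of order $\epsilon$ for $k=1$, but of order $\sqrt\epsilon$ for $k=\lceil\epsilon^{-1/2}\rceil$. At this wavelength the phase $kx_2$ is as fast as $x_1$, and Pinsker's inequality yields
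$$I_{12}\gtrsim\epsilon. \tag{4}$$

Now reverse the link, so that $f_2=0$ and $f_1=-B\sin x_1\cos kx_2$. Freezing the slow layer gives $p_{1|2}\propto e^{B\cos x_1\cos kx_2}$, with $x_2$ uniform. Under this law, $\cos x_1\cos kx_2$ has a positive mean that does not depend on $k$. Yet stationarity bounds the true mean by $B/(1+\epsilon k^2)$. Hence, at any separation, the frozen distribution has an error of order one for some force in $\mathcal F(\mathcal G,B)$.

## III. Probability factorization with diffusing slow layers

The conditional structure found in [4] survives this example once its factors are modified. Let $\rho(\mu)$ be the set of layers $\alpha>\mu$ that reach $\mu$ by a directed path whose intermediate layers are all smaller than $\mu$. In the language of [2,4], these are the layers joined to $\mu$ by a feedback link or a minimal propagation path.

Successively for $\mu=1,\dots,N$, define
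$$\bar f_\mu=\int f_\mu\prod_{\nu<\mu}q_\nu\,dx_1\cdots dx_{\mu-1},\qquad \bar L_\mu=\frac{\Delta_\mu+\bar f_\mu\cdot\nabla_\mu}{\tau_\mu}+\sum_{\alpha>\mu}\frac{\Delta_\alpha}{\tau_\alpha}, \tag{5}$$
and let $q_\mu(x_\mu,\dots,x_N)$ be the stationary density of $\bar L_\mu$. The slower layers diffuse freely and are uniformly distributed, so $q_\mu$ is a conditional density for $x_\mu$. Dropping the last sum in (5) would give the effective operators of [4].

**Theorem 1.** *For the dynamics (1) with $f\in\mathcal F(\mathcal G,B)$, each $q_\mu$ depends only on $x_\mu$ and on the layers in $\rho(\mu)$, and*
$$D\Big(p\,\Big\|\prod_\mu q_\mu\Big)\le C\epsilon .$$
*For the graph $1\to2$, no choice of factors with these dependencies improves the order $\epsilon$ uniformly over the class.*

*Proof.* We obtain the dependencies by induction on $\mu$. Integrate over $x_1,x_2,\dots$ in (5), in this order. After $j$ integrations, the averaged force depends only on $x_\mu$ and on layers $\alpha>j$ that reach $\mu$ through layers $\le j$. Taking $j=\mu-1$ proves the claim for $\bar f_\mu$, and thus for $q_\mu$.

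By the chain rule, the relative entropy equals $\sum_\mu H_\mu$, with $H_\mu=\langle D(p_{\mu|>\mu}\|q_\mu)\rangle$. We compare stationary densities as in [16]. The marginal $p_{\ge\mu}$ is stationary for the operator $L'$ on the layers $\alpha\ge\mu$ with forces $b_\alpha=\langle f_\alpha\,|\,x_{\ge\mu}\rangle$. Set
$$\eta=\log(p_{\ge\mu}/q_\mu),\qquad e_\mu=b_\mu-\bar f_\mu,\qquad e_\alpha=b_\alpha\quad(\alpha>\mu).$$
Subtracting $\langle L'\eta\rangle=0$ from $\int q_\mu\bar L_\mu e^\eta=0$, we find
$$\sum_{\alpha\ge\mu}\tau_\alpha^{-1}\langle|\nabla_\alpha\eta|^2\rangle=\sum_{\alpha\ge\mu}\tau_\alpha^{-1}\langle e_\alpha\cdot\nabla_\alpha\eta\rangle .$$
By Cauchy–Schwarz, the left side is at most $\sum_{\alpha\ge\mu}\tau_\alpha^{-1}\langle|e_\alpha|^2\rangle$. Pinsker's inequality gives $\langle|e_\mu|^2\rangle\le2B^2\sum_{\nu<\mu}H_\nu$.

Lemma 1 gives $c\le q_\mu\le C$. Any such density $q$ on a torus satisfies the logarithmic Sobolev inequality $D(m\|q)\lesssim\int m|\nabla\log(m/q)|^2$ [17]. Applying it in $x_\mu$ at fixed $x_{>\mu}$, we obtain
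$$H_\mu\lesssim\langle|\nabla_\mu\eta|^2\rangle\lesssim\epsilon+\sum_{\nu<\mu}H_\nu ,$$
and the bound follows by induction.

For the graph $1\to2$, every $\rho(\mu)$ is empty. The relative entropy of $p$ from any product density is at least $I_{12}$, so (4) proves optimality. ∎

## IV. Mutual information at finite timescale separation

### A. Treks and their weights

Individual entries of the MIMMO can be far smaller than $\epsilon$. To describe them, we call a *trek* between $\mu$ and $\nu$ a pair of directed walks $\gamma,\gamma'$ that start at a common source $s$ and end at $\mu$ and $\nu$, respectively. The walks may overlap, revisit layers, or consist of $s$ alone.

Let $T_\gamma$ be the largest timescale on $\gamma$, and let $T=\min(T_\gamma,T_{\gamma'})\ge\tau_s$. This is the longest time for which both walks can store a signal. The weight of the trek is
$$\varphi=\Big(\frac{\tau_s}{T}\Big)^2\prod_{\alpha\in\gamma\cup\gamma':\ \tau_\alpha>T}\frac{T}{\tau_\alpha}, \tag{6}$$
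where each visited layer is counted once. Let $\Phi_{\mu\nu}$ be the largest weight of a trek between $\mu$ and $\nu$.

**Theorem 2.** *For the dynamics (1), every graph $\mathcal G$, every $B>0$, all timescales, and all $\mu\ne\nu$,*
$$c\,\Phi_{\mu\nu}\ \le\sup_{f\in\mathcal F(\mathcal G,B)}I_{\mu\nu}\ \le\ C\max_{\rm treks}\varphi\Big(1+\log\frac T{\tau_s}\Big)^2\ \le\ C\,\Phi_{\mu\nu}\log^2\frac e{\Phi_{\mu\nu}} . \tag{7}$$
*All terms vanish if there is no trek. The lower bound is attained by pairwise forces.*

The last inequality holds because $\tau_s/T\ge\sqrt\varphi$ and $x\log(e/x)$ increases on $(0,1]$. We prove the other two after looking at some examples.

Suppose the timescales are distinct. Then $\varphi=1$ if the source is the slowest layer of the trek, and $\varphi\le\epsilon$ otherwise. A path whose first layer is its slowest splits into steps from some $\alpha\in\rho(\beta)$ to $\beta$, by cutting it repeatedly at the slowest layer still ahead. Conversely, such steps concatenate into a walk whose first layer is its slowest. Thus $\Phi_{\mu\nu}=1$ exactly when $\mu$ and $\nu$ have a common ancestor in the factorization. The propagation principles of [4] are the case of unit weight, and (6) gives the exponent of every other entry.

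### B. Three-layer motifs and chains

For $\tau_1/\tau_2=\tau_2/\tau_3=\epsilon$, the four motifs of [4] have the following worst-case information. These orders are exact, with no logarithm.

| Motif | $I_{12}$ | $I_{23}$ | $I_{13}$ |
|---|---|---|---|
| Direct path, $1\to2\to3$ | $\epsilon$ | $\epsilon$ | $\epsilon^3$ |
| Feedback path, $3\to2\to1$ | $1$ | $1$ | $1$ |
| Propagation path, $2\to3\to1$ | $\epsilon$ | $\epsilon$ | $1$ |
| Minimal propagation path, $3\to1\to2$ | $1$ | $1$ | $1$ |

For the direct chain $1\to\dots\to N$, Theorem 2 gives $\sup I_{1N}\asymp\prod_{\alpha>1}\tau_1/\tau_\alpha$. We compare this with the linear chain on $\mathbb R^N$, where $f_1=-x_1$ and $f_\alpha=x_{\alpha-1}-x_\alpha$. Its variances lie between $1$ and $N$, and stationarity gives
$$\langle x_1x_\alpha\rangle=\frac{\tau_1}{\tau_1+\tau_\alpha}\langle x_1x_{\alpha-1}\rangle .$$
If all successive ratios equal $\epsilon$, then
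$$I_{1N}^{\rm linear}\asymp\epsilon^{N(N-1)},\qquad \sup I_{1N}\asymp\epsilon^{N(N-1)/2}.$$

### C. Loops as delay lines

Walks cannot be replaced by simple paths in (6). Take $\tau_\alpha=\epsilon^{-\alpha}$ and the two branches $1\to2\to3$ and $1\to4\to5\to6$. Then $\Phi_{26}=\epsilon^{2}\epsilon^{2+3+4}=\epsilon^{11}$.

Adding the link $3\to2$ creates no new common ancestor of layers $2$ and $6$. However, the walk $1\to2\to3\to2$ raises $T$ to $\tau_3$, so that $\Phi_{26}=\epsilon^4\epsilon^{1+2+3}=\epsilon^{10}$. The loop stores one copy of the signal while the other crosses the slow branch.

### D. Construction of the extremal dynamics

Both bounds start from the identity
$$\operatorname{Cov}(\psi,\psi')=\sum_\alpha\frac2{\tau_\alpha}\int_0^\infty\langle\nabla_\alpha P_t\psi\cdot\nabla_\alpha P_t\psi'\rangle\,dt, \tag{8}$$
obtained by differentiating $\langle P_t\psi\,P_t\psi'\rangle$ in $t$. For the lower bound, we choose forces that make every term nonnegative, as in the theory of monotone diffusions [18].

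**The forces.** Fix a trek, with its $s$, $T$, and $\varphi$. Let $k_\alpha=\lceil\sqrt{\tau_\alpha/T}\rceil$ and $\theta_\alpha=k_\alpha x^1_\alpha\in\mathbb T$, where $x_\alpha^1$ is the first coordinate of the layer. Set
$$f^1_\alpha=-\frac BN\sin\theta_\alpha\sum_{\beta\to\alpha}\cos\theta_\beta ,$$
and let all other components vanish. The phases form a diffusion with operator
$$L=\sum_\alpha\Big[d_\alpha\partial_\alpha^2-a_\alpha\sin\theta_\alpha\sum_{\beta\to\alpha}\cos\theta_\beta\,\partial_\alpha\Big],\qquad d_\alpha=\frac{k_\alpha^2}{\tau_\alpha},\quad a_\alpha=\frac{Bk_\alpha}{N\tau_\alpha}.$$
With $\ell_\alpha=\min(\tau_\alpha,T)$, we have
$$1\le d_\alpha\ell_\alpha\le4,\qquad Na_\alpha\le Bd_\alpha,\qquad a_\alpha\ell_\alpha\gtrsim\min(1,T/\tau_\alpha)^{1/2}. \tag{9}$$

**Positivity.** The function $u=P_t\cos\theta_\mu$ is even in each phase. Hence $V_\alpha=-\operatorname{sgn}(\sin\theta_\alpha)\,\partial_\alpha u$ is continuous and vanishes where $\sin\theta_\alpha=0$. Elsewhere it satisfies
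$$\partial_tV_\alpha=(L+U_\alpha)V_\alpha+\sum_{\beta:\,\alpha\to\beta}a_\beta|\sin\theta_\alpha\sin\theta_\beta|\,V_\beta,\qquad V_\alpha(0)=\delta_{\alpha\mu}|\sin\theta_\mu| .$$
Here $U_\alpha=-a_\alpha\cos\theta_\alpha\sum_{\beta\to\alpha}\cos\theta_\beta$, so $|U_\alpha|\le Bd_\alpha$. Iterating the Feynman–Kac formula gives
$$V_\alpha(t,\theta)=\sum_{\alpha=\alpha_0\to\dots\to\alpha_n=\mu}a_{\alpha_1}\cdots a_{\alpha_n}\int_{0<t_1<\dots<t_n<t}\mathbb E_\theta[Z]\,dt_1\cdots dt_n, \tag{10}$$
where $t_0=0$, $t_{n+1}=t$, and
$$Z=|\sin\theta_\mu(t)|\prod_{i=1}^n|\sin\theta_{\alpha_{i-1}}(t_i)\sin\theta_{\alpha_i}(t_i)|\ \prod_{i=0}^ne^{\int_{t_i}^{t_{i+1}}U_{\alpha_i}}\,\mathbf 1\{\sin\theta_{\alpha_i}\neq0\text{ on }[t_i,t_{i+1}]\}.$$
The series converges because the simplex has volume $t^n/n!$. All its terms are nonnegative, so we may keep a single walk.

**Choice of the walk.** In $\gamma$ and $\gamma'$, cut out loops between repeated visits to a layer with $\tau_\alpha\ge T$ until none remains. Then erase the loops within the stretches of faster layers. Each walk now has at most $n_0=(N+1)^2$ steps and still contains a layer with $\ell_\alpha=T$. Layers slower than $T$ occur in only one of the two walks, and only once.

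Take the shortened $\gamma$ in (10), and fix an index $j$ with $\ell_{\alpha_j}=T$. Let $t\in[T,2T]$ and $\theta\in[\pi/3,2\pi/3]^N$. Restrict the integral to
$$t_{i+1}-t_i\le\ell_{\alpha_i}/n_0\qquad\text{for all }i\ne j.$$
This region has volume $\gtrsim T^{-1}\prod_{i=0}^n\ell_{\alpha_i}$. On it, every duration $t_{i+1}-t_i$, including the $j$-th, is at most $8/d_{\alpha_i}$. Therefore $Z\ge c$ on the event
$$E=\{\theta_{\alpha_i}\in[\pi/4,3\pi/4]\text{ throughout }[t_i,t_{i+1}],\text{ for every }i\}.$$

**The event $E$ has probability at least $c$.** Define a second law $\mathbb Q$ as follows. On each window $[\max(0,t_i-1/d_{\alpha_i}),\,t_{i+1}]$, replace the drift of $\theta_{\alpha_i}$ by a drift of magnitude $Fd_{\alpha_i}$ pointing to $\pi/2$ along the shorter arc.

In the time unit $1/d_{\alpha_i}$, the distance from $\pi/2$ is then a reflected Brownian motion on $[0,\pi]$ with drift $-F$, run for a time at most $9$. Either it has one time unit to approach zero before $t_i$, or it starts below $\pi/6$. For a large enough constant $F$, each constraint thus fails with probability at most $1/(2n_0+2)$, and $\mathbb Q(E)\ge1/2$.

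By Girsanov's formula, $D(\mathbb Q\|\mathbb P_\theta)\le\frac94(n_0+1)(F+B)^2$. The claim follows from the entropy inequality
$$\mathbb Q(E)\log\frac1{\mathbb P_\theta(E)}\le D(\mathbb Q\|\mathbb P_\theta)+\log2 .$$

**The covariance.** Using $\ell_s=\tau_s$ and (9), we conclude that, for these $t$ and $\theta$,
$$V_s(t,\theta)\gtrsim\frac{\tau_s}T\prod_{\alpha\in\gamma:\ \tau_\alpha>T}\Big(\frac T{\tau_\alpha}\Big)^{1/2}.$$
The same bound holds along $\gamma'$ for the function $V'_s$ built from $\cos\theta_\nu$. By (3), the phases lie in $[\pi/3,2\pi/3]^N$ with stationary probability at least $c$. Since $d_s=1/\tau_s$, Eq. (8) gives
$$\operatorname{Cov}(\cos\theta_\mu,\cos\theta_\nu)\ge\frac2{\tau_s}\int_T^{2T}\langle V_sV_s'\rangle\,dt\gtrsim\sqrt\varphi .$$
Pinsker's inequality yields $I_{\mu\nu}\gtrsim\varphi$, which is the lower bound in (7). ∎

### E. Upper bound for arbitrary bounded forces

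We now estimate the gradients in (8) by summing influences along walks, as in Dobrushin-type covariance bounds [19]. To avoid a weak-coupling assumption, we treat fast loops as single blocks.

Fix a layer $\mu$, a point $y\in\mathbb T^{M_\mu}$, and $r>0$, and put
$$\omega_t(x)=\Pi_{r+\sqrt{t/\tau_\mu}}(x_\mu-y).$$
By Lemma 1 and (2), evolution from time $t'$ to time $t$ under any forces bounded by $B$ maps $\omega_{t'}$ to a function $\lesssim\omega_t$. Let $u$ solve $\partial_tu=Lu$ with smooth initial value $|u(0)|\le\omega_0$, and define
$$w_\alpha(t)=\frac1{\tau_\alpha}\sup_x\frac{|\nabla_\alpha u(t,x)|}{\omega_t(x)},\qquad K_\alpha(t)=\frac{e^{-ct/\tau_\alpha}}{\sqrt{\tau_\alpha t}} .$$
Note that $\int_0^\infty K_\alpha\lesssim1$ and $K_\alpha(t)\lesssim1/t$. From now on, $*$ is convolution in time.

**Lemma 2.** *Let $A$ be a set of layers with largest element $s$, and let $\partial A$ be the set of layers outside $A$ that receive a link from $A$. Then, even for time-dependent forces,*
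$$w_s\lesssim K_s+K_s*\sum_{\beta\in\partial A}w_\beta . \tag{11}$$
*The first term is absent if $u(0)$ does not depend on the layers in $A$.*

*Proof.* Let $(S_n)$ be the statement that $w_n\lesssim K_n$ in every system of $n$ layers, for all $\mu$, $y$, and $r$. We argue by induction in two steps.

*Step 1: $(S_{|A|})$ implies (11).* Let $\tilde P$ be the propagator with the forces on $\partial A$ switched off. Duhamel's formula reads
$$u(t)=\tilde P_{t,0}u(0)+\sum_{\beta\in\partial A}\int_0^t\tilde P_{t,t'}\big[\tau_\beta^{-1}f_\beta\cdot\nabla_\beta u(t')\big]dt' ,$$
and the bracket is bounded by $Bw_\beta(t')\omega_{t'}$. It suffices to show that
$$|\psi|\le\omega_{t'}\quad\Longrightarrow\quad|\nabla_s\tilde P_{t,t'}\psi|\lesssim\tau_sK_s(t-t')\,\omega_t .$$

Under $\tilde P$, the layers outside $A$ evolve autonomously. Conditionally on their trajectory, $A$ is a system of $|A|$ layers with time-dependent forces.

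- If $\mu\in A$, apply $(S_{|A|})$ with $r$ replaced by $r+\sqrt{t'/\tau_\mu}$, and use (2).
- If $\mu\notin A$, apply $(S_{|A|})$ with $r=1$, where it is a bound in the supremum norm. The conditional gradient is at most $C\tau_sK_s(t-t')$ times $\omega_{t'}$ evaluated at the final position of layer $\mu$. The average of this last factor is $\lesssim\omega_t$.

If $u(0)$ does not depend on $A$, neither does $\tilde P_{t,0}u(0)$, which removes the first term.

*Step 2: (11) for sets of fewer than $n$ layers implies $(S_n)$.* Use $A=\{1,\dots,\alpha\}$ for $\alpha=n-1,\dots,1$ in turn. This gives
$$\sum_{\alpha<n}w_\alpha\lesssim J+J*w_n ,$$
where $J$ is a finite sum of convolutions of $K_1,\dots,K_{n-1}$, and $J=0$ if $n=1$. Duhamel's formula around free diffusion, together with (2), gives
$$w_n\lesssim\kappa+\kappa*\sum_{\alpha\le n}w_\alpha,\qquad\kappa(t)=(\tau_nt)^{-1/2}.$$
Splitting the integral at $t/2$ shows that $\kappa*K_\alpha\lesssim\kappa$. Hence $w_n\lesssim\kappa+\kappa*w_n$. Since $w_n$ is locally bounded, iteration yields $w_n\lesssim\kappa$ on $(0,\tau_n]$.

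For $t>\tau_n$, we have $|u(\tau_n/3)|\lesssim1$ and $\omega_t\asymp1$. The oscillation of $u(t-\tau_n/3)$ is therefore $\lesssim e^{-ct/\tau_n}$. Subtract a constant and apply the short-time bound, with $r=1$, on the last interval of length $\tau_n/3$. We get $w_n\lesssim\tau_n^{-1}e^{-ct/\tau_n}$, which proves $(S_n)$ after decreasing $c$. ∎

**Lemma 3.** *If $u(0)=\omega_0$, then*
$$w_s(t)\lesssim\frac1t\max_\gamma R_t(\gamma),\qquad R_t(\gamma)=\min(1,T_\gamma/t)^N\prod_{\alpha\in\gamma}\min(1,t/\tau_\alpha)^{1/2}.$$
*The maximum is over walks from $s$ to $\mu$, and is zero if there are none. Each visited layer is counted once.*

*Proof.* Fix $t$. Call $\alpha$ *slow* if $\tau_\alpha>t$, and *fast* otherwise. For slow $\alpha$, let $A_\alpha=\{\alpha\}$. For fast $\alpha$, let $A_\alpha$ be its strongly connected component in the subgraph on $\{1,\dots,\alpha\}$. Write $\alpha\Rightarrow\beta$ if $\beta\in\partial A_\alpha$. By moving inside the sets $A_\alpha$, any chain of such steps expands into a walk of $\mathcal G$ with the same slow layers and the same largest timescale.

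No cycle of $\Rightarrow$ consists of fast layers alone. Indeed, let $\alpha$ be the largest layer on such a cycle and $\beta$ its successor. The cycle expands into a closed walk through $\alpha$ and $\beta$ inside $\{1,\dots,\alpha\}$. Then $\beta\in A_\alpha$, a contradiction. Consequently, a chain with $n$ terms has $m\ge\lfloor n/(N+1)\rfloor$ slow terms, counted with multiplicity.

Iterating (11) gives
$$w_s(t)\le\sum_{\substack{s=\alpha_1\Rightarrow\dots\Rightarrow\alpha_n\\ \mu\in A_{\alpha_n}}}C^n\,(K_{\alpha_1}*\dots*K_{\alpha_n})(t), \tag{12}$$
provided that the remainder vanishes. If $m\ge1$, the convolution of the slow kernels is at most
$$S(t')=\frac{\pi^{m/2}}{\Gamma(m/2)\,t'}\prod_{i:\ \alpha_i\text{ slow}}(t'/\tau_{\alpha_i})^{1/2}.$$
The integral of the full convolution over $[0,t]$ is thus at most $C^n/\Gamma(1+m/2)$. There are at most $N^n$ chains with $n$ terms, and the $w_\alpha$ are bounded on $[0,t]$. So the remainder does vanish.

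In a convolution of at most $n$ factors evaluated at $t$, one argument is at least $t/n$. On $[t/n,t]$ we have $S\le\sqrt n\,S(t)$ and $K_\alpha\lesssim n/t$. Moreover, $\int_0^tS\le2tS(t)$. A term of (12) with $m\ge1$ is therefore at most
$$C^nS(t)\le\frac{C^n}{\Gamma(m/2)}\,\frac{R_t(\gamma)}t ,$$
where $\gamma$ is the expanded walk, continued to $\mu$, and $C$ has been enlarged. These prefactors are summable over chains.

If $m=0$, then $n\le N$. Each kernel is $\lesssim t^{-1}(T_\gamma/t)^N$ on $[t/N,t]$, so the term is again $\lesssim R_t(\gamma)/t$. ∎

We can now prove the upper bound in (7). If some trek has $\varphi=1$, it follows from (3). Assume that none does.

Apply (8) to $\Pi_r(x_\mu-y)$ and $\Pi_r(x_\nu-y')$. Since $\mu\ne\nu$ and $p\le C$, their weights satisfy $\langle\omega_t\omega'_t\rangle\le C$. Using Lemma 3 and letting $r\to0$, we obtain
$$\sup|p_{\mu\nu}-p_\mu p_\nu|\lesssim\max_{\rm treks}\int_0^\infty Y(t)\frac{dt}t,\qquad Y(t)=\frac{\tau_s}tR_t(\gamma)R_t(\gamma').$$
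The maximum can be taken outside the integral because $Y$ depends only on the source and on the two sets of visited layers. By (6), $Y(T)=\sqrt\varphi$. There are three ranges of $t$.

1. For $t\ge T$, one walk has $R_t=(T/t)^N$, while the factor of the other grows by at most $(t/T)^{N/2}$. Hence $Y(t)\le(T/t)\sqrt\varphi$.
2. For $\tau_s\le t\le T$, each walk contains a layer with $\tau_\alpha\ge T$, so $R_t\le(t/T)^{1/2}R_T$ for both. Hence $Y(t)\le\sqrt\varphi$.
3. For $t\le\tau_s$, the two factors from the source cancel $\tau_s/t$. Since $\varphi<1$, the trek visits a layer strictly slower than $s$. Hence $Y(t)\le(t/\tau_s)^{1/2}\sqrt\varphi$.

The integral is at most $\sqrt\varphi\,[3+\log(T/\tau_s)]$. Finally, by (3),
$$I_{\mu\nu}\le\int\frac{(p_{\mu\nu}-p_\mu p_\nu)^2}{p_\mu p_\nu}\lesssim\sup|p_{\mu\nu}-p_\mu p_\nu|^2 .$$
This completes the proof of Theorem 2. ∎

## V. Systems with multiplicative noise

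The formalism of [4] also allows state-dependent diffusion. In that setting, bounded coefficients alone guarantee no decay. Consider the operator
$$\partial_1^2+\epsilon\,(2+\cos x_1\cos kx_2)\,\partial_2^2,\qquad\epsilon=k^{-2},$$
which has a single direct interaction. With $\theta=kx_2$, the stationary law of $(x_1,\theta)$ does not depend on $k$. If it were a product, its density $q(\theta)$ would make $(2+\cos x_1\cos\theta)q(\theta)$ constant in $\theta$ for every $x_1$, which is impossible. Thus $I_{12}$ stays above a positive constant as $k\to\infty$.

When the noise vanishes at a boundary, the bound of Theorem 2 can fail even for a fixed model. We take the contact process of [4], with the sign of the external field $h$ chosen to keep the state in $[0,1]$. In units of $\tau_1$, a fast layer $x$ drives a slow layer $y$ through the Itô equations
$$\begin{aligned}dx&=(h-x)\,dt+\sqrt{2x(1-x)}\,dW_1,\\ dy&=\epsilon\,[h-y+\Lambda(1-y)x]\,dt+\sqrt{2\epsilon y(1-y)}\,dW_2 .\end{aligned} \tag{13}$$
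In the region $y\lesssim\epsilon$, the slow layer is as fast as its driver.

**Theorem 3.** *Let $0<h<1$ and $\Lambda>0$. There is $c=c(h,\Lambda)>0$ such that, for all $\epsilon\le1/4$, the stationary state of (13) satisfies*
$$I_{12}\ge c\,\epsilon^{h(1+\Lambda)} .$$

*Proof.* Here, constants depend on $h$ and $\Lambda$. Stationarity gives $\langle x\rangle=h$ and $\operatorname{Var}x=h(1-h)/2$. With $z=1-y$,
$$Lz^n=\epsilon n\,[(n-h)z^{n-1}-(n+\Lambda x)z^n].$$
Let $m_n(t)$ be the mean of $z(t)^n$ conditional on the whole trajectory of $x$. Since $x$ is autonomous and $m_n$ is bounded,
$$m_n(t)=\epsilon n(n-h)\int_0^\infty\exp\Big[-\epsilon n\int_{t-t'}^t(n+\Lambda x)\Big]\,m_{n-1}(t-t')\,dt',\qquad m_0=1 .$$
By iteration, $m_n$ is a positive mixture of exponentials of affine functionals of $x$. Jensen's inequality bounds its mean from below by its value at $x\equiv h$, so
$$\langle z^n\rangle\ge\prod_{j=1}^n\frac{j-h}{j+\Lambda h}\ge c\,n^{-h(1+\Lambda)} . \tag{14}$$

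Take $n=\lceil1/\epsilon\rceil\ge4$ and
$$G=L[(x-h)z^n]=(x-h)\big[-z^n+\epsilon n\,z^{n-1}(ny-h-\Lambda xz)\big].$$
The mean of $G$ is zero under $p$, and equals $-\epsilon n\Lambda\operatorname{Var}(x)\langle z^n\rangle$ under $p_1p_2$. Since $z^{n-2}\le e^{-ny/2}$, we also have $G^2\lesssim(1+ny)^2z^{2n-2}\lesssim z^n$. Both laws have the same marginal for $z$, so Cauchy–Schwarz gives
$$\langle z^n\rangle^2\lesssim\int G^2(\sqrt p+\sqrt{p_1p_2})^2\int(\sqrt p-\sqrt{p_1p_2})^2\lesssim\langle z^n\rangle\,I_{12}.$$
In the last step, we bounded the squared Hellinger distance by the relative entropy. The theorem now follows from (14). ∎

For the values $h=10^{-3}$ and $\Lambda=2$ used in [4], and a link of unit weight, the exponent is $0.003$. The constant is small when $h$ is small, so this is compatible with the small information observed there. Asymptotically, however, further separation reduces that information extremely slowly.

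## VI. Discussion

In this work, we quantified how far the leading-order theory of information across timescales can be pushed without knowing the dynamics. For stationary periodic systems with additive noise and bounded forces, its conditional structure holds with a relative entropy error of order $\epsilon$. Each zero of the MIMMO becomes the product of timescale ratios in Eq. (6). No exponent can be improved, because sinusoidal couplings attain it. A linear model can therefore greatly overestimate how well slow layers insulate one process from another, and a loop that leaves a MIMMO entry at zero can still change its exponent.

Several limitations remain. Our constants depend on the dimensions and on the force amplitude, and the extremal forces depend on the timescales. The two sides of Eq. (7) can differ by a squared logarithm when the best trek has a source much faster than $T$, and we have not determined whether this factor is necessary. Theorems 1 and 2 do not cover unbounded state spaces, and for the contact process we proved only a lower bound. Finding the analogue of Eq. (6) for population dynamics, where the exponents must also depend on the behavior near extinction, is a natural next step.

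## References

[1] S. Bo and A. Celani, Phys. Rep. **670**, 1 (2017).

[2] G. Nicoletti and D. M. Busiello, Phys. Rev. X **14**, 021007 (2024).

[3] G. Nicoletti and D. M. Busiello, J. Phys. Complex. **5**, 045004 (2024).

[4] G. Nicoletti and D. M. Busiello, *Stochastic processes with multiple temporal scales: timescale separation and information*, J. Stat. Mech. (2025) 124004; arXiv:2509.04946.

[5] M. Röckner, X. Sun, and L. Xie, arXiv:1907.09256.

[6] L. Xie and X. Zhang, arXiv:2604.00692.

[7] B. Pepin, arXiv:1709.05240.

[8] C. Hartmann, L. Neureither, and U. Sharma, arXiv:1911.06081.

[9] M. Cheng, Z. Hao, and M. Röckner, arXiv:2207.12108.

[10] G. Varando and N. R. Hansen, arXiv:2005.10483.

[11] N. R. Hansen, arXiv:2407.21223.

[12] T. Boege, M. Drton, B. Hollering, S. Lumpp, P. Misra, and D. Schkoda, arXiv:2408.00583.

[13] A. Raiola, G. Nicoletti, and D. M. Busiello, arXiv:2611.12554.

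[14] Z. Qian and W. Zheng, C. R. Acad. Sci. Paris, Ser. I **335**, 953 (2002).

[15] D. G. Aronson, Ann. Scuola Norm. Sup. Pisa **22**, 607 (1968).

[16] V. I. Bogachev, A. I. Kirillov, and S. V. Shaposhnikov, Theory Probab. Appl. **62**, 12 (2018).

[17] R. Holley and D. Stroock, J. Stat. Phys. **46**, 1159 (1987).

[18] I. Herbst and L. Pitt, Probab. Theory Relat. Fields **87**, 275 (1991).

[19] H. Föllmer, J. Funct. Anal. **46**, 387 (1982).
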